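# Optimal Radius under Center Conditions and Worst-Case Order of a Three-Step Method without Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the local convergence of the three-step derivative-free method of Wang, Zhang, Qian and Teng in real Banach spaces. Convergence is proved under center conditions alone, without differentiability and without the secant identity. The radius and the one-step error bound are explicit, and both are best possible under these conditions. For Lipschitz majorants, the radius cannot be enlarged by a factor of 1.2 even if the secant identity is imposed. On the test problem of the earlier analysis, the radius is more than doubled. Under center-Hölder conditions with exponent $p$, the worst-case order is $1+3p+p^2$. For a Lipschitz second derivative and integral divided differences, the order is at least six, and at least seven under an associativity condition. A quadratic system in the plane has orbits of order exactly six, so the published order seven fails for general systems.

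**Keywords:** derivative-free method; local convergence; optimal radius; convergence order; Banach space

## 1. Introduction

Many models in science and engineering lead to an equation

$$G(y)=0,\tag{1}$$

where $G:\Omega\subseteq X\to X$ and $X$ is a real Banach space. A solution $y_*$ must usually be found by iteration. When derivatives are expensive or do not exist, Newton's method is replaced by a scheme of Steffensen type. Wang, Zhang, Qian and Teng [2] proposed the following one, which inverts a single operator per iteration:

$$\begin{aligned}
s_k&=y_k-A_k^{-1}G(y_k),\qquad A_k=G[y_k+G(y_k),\,y_k-G(y_k)],\\
z_k&=s_k-\big(3I-2A_k^{-1}G[s_k,y_k]\big)A_k^{-1}G(s_k),\\
y_{k+1}&=z_k-\Big(\tfrac{13}4I-A_k^{-1}G[z_k,s_k]\big(\tfrac72I-\tfrac54A_k^{-1}G[z_k,s_k]\big)\Big)A_k^{-1}G(z_k).
\end{aligned}\tag{2}$$

Here $G[u,v]$ is a bounded linear operator. It commonly satisfies the secant identity

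$$G[u,v](u-v)=G(u)-G(v).\tag{3}$$

Argyros, Sharma, Argyros and Parhi [1] consider the choices

$$G[u,v]=\int_0^1G'(v+\vartheta(u-v))\,d\vartheta,\qquad G[u,v]=\tfrac12\big(G'(u)+G'(v)\big),\tag{4}$$

and, in $\mathbb R^n$, the componentwise difference

$$G[u,v]_{ij}=\frac{G_i(u_1,\dots,u_j,v_{j+1},\dots,v_n)-G_i(u_1,\dots,u_{j-1},v_j,\dots,v_n)}{u_j-v_j}.\tag{5}$$

The second choice in (4) generally violates (3). To cover all three, we assume (3) only where stated.

Order seven for smooth systems was stated in [2]. The closest result to ours is [1, Theorem 1], which gives a convergence radius $r_*$ and error bounds for differentiable $G$. It uses six majorant functions and four constants. For Lipschitz data its error bound is cubic, and the sharpness of $r_*$ is not examined. Related sufficient conditions for high-order schemes appear in [3–5]. Convergence balls for secant-like methods with nondifferentiable operators were obtained in [6].

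We improve [1, Theorem 1] in three respects.

1. **Hypotheses.** Three center conditions suffice, and $G$ need not be differentiable (Theorem 1).
2. **Radius.** The new radius $r$ and the one-step error bound are optimal under these conditions (Theorem 2). For Lipschitz majorants, $r$ is within a factor of $1.2$ of optimal even if (3) is required (Theorem 3).
3. **Order.** Center-Hölder conditions with exponent $p$ give order $1+3p+p^2$, which is five in the Lipschitz case. With a Lipschitz second derivative and either choice in (4), the order is at least six. Neither exponent can be raised in general, and we identify the second derivatives that guarantee order seven (Theorem 4 and Proposition 2).

Certifying an optimal radius by a two-cycle is classical for Newton's method [7]. Our cycle uses shift operators on $\ell^1$, a standard device for attaining the norm of a power series. Grau-Sánchez, Noguera and Amat [8] observed that (5) lowers the order of Ostrowski-type methods, and they restored it by symmetrizing (5). For method (2), a loss remains after symmetrization. It resembles the gap between scalar and vector order conditions for Runge–Kutta methods [9].

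Section 2 contains the local analysis. Section 3 determines how large a ball the attraction basin must contain, and Section 4 treats the order. Examples and conclusions follow in Sections 5 and 6.

## 2. Local Convergence

We begin with the scalar functions. Let $\mathscr P_0,\eta:[0,\infty)\to[0,\infty)$ and $\omega:[0,\infty)^2\to[0,\infty)$ be continuous and nondecreasing in each variable, with $\mathscr P_0(0)<1$. Put $H(t)=t\eta(t)$ and $R_0=\sup\{t:\mathscr P_0(t)<1\}$. For $0<t<R_0$, define successively

$$\begin{aligned}
&\alpha=\mathscr P_0(t),\qquad m=(1-\alpha)^{-1},\qquad H_0=H(t),\\
&t_1=m(\alpha t+H_0),\qquad H_1=H(t_1),\qquad \gamma=\omega(t_1,t),\\
&t_2=m^2(\alpha+\alpha^2+2\gamma)(t_1+H_1)+H_1,\qquad H_2=H(t_2),\qquad\delta=\omega(t_2,t_1),\\
&w=m(\alpha+\delta),\qquad \theta=m\big(1-w+\tfrac54w^2\big)-1,\\
&\beta_1=\delta\big(\alpha+\tfrac{15}4\alpha^2+\tfrac{13}2\alpha^3+5\alpha^4\big),\\
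&\beta_2=\tfrac14\alpha^2(1+6\alpha+8\alpha^2)+\tfrac14\alpha\delta(5m^2+m+17\alpha+24\alpha^2+10\alpha^3)+\tfrac54m^2\delta^2,
\end{aligned}\tag{6}$$

and

$$\begin{aligned}
\Phi(t)={}&\theta(t_2-2H_1)+2\beta_1(\alpha t+H_0)+2\beta_2H_1\\
&+(4+3\alpha)m\gamma\delta(t_1+H_1)+(1+\theta+2\delta)H_2.
\end{aligned}\tag{7}$$

Write $\mathscr Q(t)=\Phi(t)/t$. If $\mathscr Q(t)<1$ for some $t$, set

$$r=\sup\{t\in(0,R_0):\mathscr Q(t)<1\},\qquad \rho=\sup_{0<t<r}\max\{t,t_1,t_2\}.\tag{8}$$

Open and closed balls are denoted by $U(\cdot,\cdot)$ and $U[\cdot,\cdot]$. A ball of infinite radius is $X$.

The conditions (C) require that $r$ be defined, and that the following hold for a solution $y_*$ and a bounded invertible linear operator $L$.

**(c₁)** $U[y_*,\rho]\subseteq\Omega$, and $y\pm G(y)\in\Omega$ for $y\in U(y_*,r)$.

**(c₂)** $\|L^{-1}G[y+G(y),y-G(y)]-I\|\le\mathscr P_0(\|y-y_*\|)$ for $y\in U(y_*,r)$.

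**(c₃)** $\|L^{-1}G[u,v]-I\|\le\omega(\|u-y_*\|,\|v-y_*\|)$ for $u,v\in U[y_*,\rho]$.

**(c₄)** $\|L^{-1}G(u)-(u-y_*)\|\le H(\|u-y_*\|)$ for $u\in U[y_*,\rho]$.

For $L=G'(y_*)$, (c₂) is the first hypothesis of [1]. Under (3), condition (c₄) follows from (c₃) with $\eta(t)=\omega(t,0)$.

Consider one iteration $y\mapsto s\mapsto z\mapsto y_+$, with errors $e,e_s,e_z,e_+$ relative to $y_*$. Put

$$\begin{gathered}
P=I-L^{-1}G[y+G(y),y-G(y)],\quad Q=L^{-1}G[s,y]-I,\quad R=L^{-1}G[z,s]-I,\\
n_0=L^{-1}G(y)-e,\quad n_1=L^{-1}G(s)-e_s,\quad n_2=L^{-1}G(z)-e_z.
\end{gathered}\tag{9}$$

**Lemma 1.** *Let $\|P\|<1$, $M=\sum_{j\ge0}P^j$, $\Lambda=P(I+P)M^2$ and*

$$\Theta=\tfrac14P^2(I+4P)M^3+\sum_{i,j\ge0}\big(\tfrac54(i+j)-1\big)P^iRP^j+\tfrac54MRMRM.\tag{10}$$

*Then, whenever the respective substeps are defined,*

$$\begin{aligned}
e_s&=-M(Pe+n_0),\\
e_z&=(\Lambda+2MQM)(e_s+n_1)-n_1,\\
e_+&=-\Theta(e_z+n_2)-n_2.
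\end{aligned}\tag{11}$$

**Proof.** With $Y=M(I+R)$, the substeps read

$$\begin{aligned}
e_s&=e-M(e+n_0),\\
e_z&=e_s-(3M-2M^2-2MQM)(e_s+n_1),\\
e_+&=e_z-\big(\tfrac{13}4I-\tfrac72Y+\tfrac54Y^2\big)M(e_z+n_2).
\end{aligned}$$

The first two identities follow from $I-M=-MP$ and $I-3M+2M^2=\Lambda$. In the third line, the part of the operator that is free of $R$ is

$$\tfrac{13}4M-\tfrac72M^2+\tfrac54M^3=I+\tfrac14P^2(I+4P)M^3.$$

The part linear in $R$ is $-\frac72MRM+\frac54(M^2RM+MRM^2)$, which is the double sum in (10). The quadratic part is $\frac54MRMRM$. So this operator is $I+\Theta$. □

The same $P$ occurs in every substep, so estimating the substeps separately misses cancellations. We therefore expand (11) completely.

Treat $P,Q,R$ as noncommuting letters. A *monomial* is a word in these letters followed by one of the symbols $e,n_0,n_1,n_2$. Give these seven symbols the weights $\alpha,\gamma,\delta,t,H_0,H_1,H_2$, respectively, and multiply the weights along a word or monomial. For a formal series $S$, let $|S|$ be the sum of the absolute values of its coefficients times the corresponding weights.

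**Lemma 2.** *The formal series defined by (10) and (11) satisfy*

$$|e_s|=t_1,\qquad |e_z|=t_2,\qquad |\Theta|=\theta+2\delta,\qquad |e_+|=\Phi(t).$$

**Proof.** The first identity is immediate. We have $\Lambda=\sum_{j\ge1}(2j-1)P^j$, $\Lambda M=\sum_{j\ge1} j^2P^j$, and

$$\begin{aligned}
e_z&=-\Lambda M(Pe+n_0)+(\Lambda-I)n_1+2MQM(e_s+n_1),\\
e_+&=\Theta\Lambda M(Pe+n_0)-\Theta(\Lambda-I)n_1-2\Theta MQM(e_s+n_1)-(I+\Theta)n_2.
\end{aligned}$$

In each line, different summands have no monomial in common, and $Q$ occurs at most once in a monomial. Neither $\Lambda$ nor $\Theta$ has a constant term. Hence $|e_z|=t_2$ and

$$|e_+|=|\Theta\Lambda M|(\alpha t+H_0)+|\Theta(\Lambda-I)|H_1+2|\Theta M|\gamma m(t_1+H_1)+(1+|\Theta|)H_2.\tag{12}$$

For a series $S$ in $P$ and $R$, we have $|S|=\overline S+2S^-$. Here $\overline S$ is its value at $P=\alpha$, $R=\delta$, and $S^-$ is the contribution of the negative coefficients to $|S|$. The proof of Lemma 1 gives $\overline\Theta=\theta$.

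In $\Theta$, $\Theta M$ and $\Theta\Lambda M$, only the words $RP^j$ can have negative coefficients. Their coefficients are, respectively,

$$\frac{5j-4}4,\qquad\frac{(j+1)(5j-8)}8,\qquad\frac{j(j+1)(5j^2-21j-8)}{48}.$$

Thus $\Theta^-=\delta$, $(\Theta M)^-=\delta(1+\frac34\alpha)$ and $(\Theta\Lambda M)^-=\beta_1$.

The coefficients of $\Theta(\Lambda-I)$ are as follows.

| Word | Coefficient | Negative exactly when |
|---|---|---|
| $P^{j+2}$ | $\frac1{48}(j+1)(j+2)(5j^2-11j-6)$ | $j\le2$ |
| $P^iRP^j$ | $(j+1)\big[(\frac54i-1)(j-1)+\frac5{24}j(2j-5)\big]$ | $j=0$ and $i\ge1$; or $j=1$; or $(i,j)=(0,2),(0,3),(0,4),(1,2)$ |
| $P^iRP^lRP^j$ | $\frac54(j^2-1)$ | $j=0$ |

The negative terms of the middle row contribute

$$\delta\Big[\big(\tfrac54\alpha m^2-\alpha m\big)+\tfrac54\alpha m+\tfrac{17}4\alpha^2+\tfrac{11}2\alpha^3+\tfrac52\alpha^4+\tfrac12\alpha^3\Big].$$

The three rows therefore give the three summands of $\beta_2$, so $(\Theta(\Lambda-I))^-=\beta_2$.

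The parts $\overline S$ in the first three terms of (12) add up to $\theta(t_2-2H_1)$. Adding the parts $2S^-$ and the last term gives (7). □

By Lemma 2, the ratios $t_1/t$, $t_2/t$ and $\mathscr Q(t)$ are series with nonnegative coefficients in $\alpha,\gamma,\delta$ and the $H_j/t$. Taking them in this order shows that they are nondecreasing in $t$. They are continuous by (6) and (7). Moreover,

$$\Psi(\alpha):=\frac{\alpha^4(1+\alpha)(1+4\alpha)}{4(1-\alpha)^6}\le\mathscr Q(t)\le\frac{t_2}{t}\Big[(1+|\Theta|)(1+\eta(t_2))-1\Big].\tag{13}$$

The lower bound retains only the monomials $P^je$, and the upper bound follows from the last line of (11). Since $\Psi(\alpha)\to\infty$ as $\alpha\to1$, a finite $r$ satisfies $r<R_0$ and $\Phi(r)=r$.

**Theorem 1.** *Assume (C) and let $y_0\in U(y_*,r)$. Then method (2) is well defined, and $\{y_k\}$ stays in $U(y_*,r)$ and converges to $y_*$. If $t=\|y_k-y_*\|>0$, then*

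$$\|s_k-y_*\|\le t_1,\qquad\|z_k-y_*\|\le t_2,\qquad\|y_{k+1}-y_*\|\le\Phi(t)<t.$$

**Proof.** Let $y_k\in U(y_*,r)$. By (c₂), $\|P\|<1$, so $A_k$ is invertible. If $y_k=y_*$, the iteration is stationary. Otherwise, $\|P\|\le\alpha$ and $\|n_0\|\le H_0$.

If operators and vectors whose norms do not exceed the weights are substituted into a series $S$, the result has norm at most $|S|$. Lemmas 1 and 2 therefore give $\|e_s\|\le t_1\le\rho$.

Now (c₃) and (c₄) give $\|Q\|\le\gamma$ and $\|n_1\|\le H_1$, whence $\|e_z\|\le t_2\le\rho$. In turn, $\|R\|\le\delta$ and $\|n_2\|\le H_2$, whence $\|e_+\|\le\Phi(t)<t$.

For $y_0\ne y_*$, induction and the monotonicity of $\mathscr Q$ yield

$$\|y_k-y_*\|\le\mathscr Q(\|y_0-y_*\|)^k\,\|y_0-y_*\|\to0.\qquad\square$$

The same conditions isolate the solution.

**Proposition 1.** *Under (C), the only solution of (1) in the set*

$$U(y_*,r)\cup\{u\in U[y_*,\rho]:\eta(\|u-y_*\|)<1\}$$

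*is $y_*$.*

**Proof.** A solution in $U(y_*,r)$ is a fixed point of (2), so it equals $y_*$ by Theorem 1. For a solution $u$ in the second set, (c₄) gives $\|u-y_*\|\le\eta(\|u-y_*\|)\|u-y_*\|$, which forces $u=y_*$. □

**Remark 1.** Let $G$ be continuously differentiable on a convex set $\Omega$, and let $L=G'(y_*)$. Suppose that

$$\|L^{-1}G'(u)-I\|\le K\|u-y_*\|,\qquad\|y\pm G(y)-y_*\|\le a\|y-y_*\|.$$

Given (c₁), both choices in (4) satisfy (c₂)–(c₄) with the *Lipschitz majorants*

$$\mathscr P_0(t)=aKt,\qquad\eta(t)=\tfrac12Kt,\qquad\omega(t,t')=\tfrac12K(t+t').\tag{14}$$

No modulus of continuity of $G'$ between two arbitrary points is needed. Such a modulus is used in [1, Remark 1].

## 3. Attraction Basins

The attraction basin of $y_*$ is the set of starting points from which (2) converges to $y_*$. Theorem 1 places $U(y_*,r)$ inside it. We now show that the majorants guarantee no larger ball.

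**Theorem 2.** *Let $0<t<R_0$, $\Phi(t)>0$ and $\sigma>t$. On $X=\ell^1$ there exist a continuous map $G$ with zero $y_*=0$, an invertible $L=G'(0)$, and operators $G[u,v]$, not required to satisfy (3), with the following properties.*

*(i) Inequalities (c₂) and (c₄) hold on all of $X$. Inequality (c₃) holds on $U(0,\sigma)$, and on all of $X$ if $\mathscr P_0(t)\le\omega(\sigma,\sigma)$.*

*(ii) Some $y_0$ with $\|y_0\|=t$ has $\|y_1\|=\Phi(t)$.*

*(iii) If $\Phi(t)=t$, then $y_2=y_0\ne y_1$.*

Since $\sigma$ is arbitrary, the bound $\Phi$ is attained under (C). Taking $t=r$ shows that a finite radius $r$ is optimal.

**Proof.** *The space.* Let $Z$ be the $\ell^1$ space with unit vectors $[\mu]$ indexed by the monomials. Define

$$P[\mu]=\alpha[P\mu],\quad Q[\mu]=\gamma[Q\mu],\quad R[\mu]=\delta[R\mu],\quad e=t[e],\quad n_j=H_j[n_j],$$

and define $e_s,e_z,e_+\in Z$ by (11). By Lemma 2, their norms are $t_1$, $t_2$ and $\Phi(t)$. They are nonzero, since $t_1=0$ implies $t_2=0$, which implies $\Phi(t)=0$. Together with the $n_j$, they lie in the subspace $Z_0$ of vectors whose $[e]$-coordinate vanishes.

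No two of $e_s,e_z,e_+$ are proportional. Indeed, $e_s$ has a nonzero coordinate at $[Pe]$ or $[n_0]$, where $e_z$ and $e_+$ vanish. If $H_2>0$, then $e_+$ has a nonzero $[n_2]$-coordinate and $e_z$ does not. If $H_2=0$, then $e_+=-\Theta e_z$, so its shortest monomials are longer than those of $e_z$.

Let $X=Z_0\oplus Z_0$ with the sum norm. This space is isometric to $\ell^1$. Put $J(x,x')=(x',x)$ and $\xi=te_+/\Phi(t)$. Choose a functional $\varphi$ on $Z_0$ with $\varphi(\xi)=1$ and $\|\varphi\|=1/t$. Define $\iota:Z\to X$ and $\pi:X\to Z$ by

$$\iota(\lambda e+x)=(\lambda\xi,x)\quad(x\in Z_0),\qquad\pi(x,x')=\varphi(x)e+x'.$$

Then $\iota$ is an isometry, $\|\pi\|\le1$ and $\pi\iota=I$.

*The map.* Put $y_0=(\xi,0)$, $s_0=(0,e_s)$ and $z_0=(0,e_z)$. These points and their images under $J$ form a set $\Sigma$ of six distinct nonzero points. By the coordinate comparison above, $\Sigma$ contains neither of the midpoints $(s_0+y_0)/2$ and $(z_0+s_0)/2$, nor their images under $J$.

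Attach to $u=y_0,s_0,z_0$ the unit vectors $b_u=(0,[n_0])$, $(0,[n_1])$, $(0,[n_2])$, respectively, and put $b_{Ju}=Jb_u$. Choose $\varepsilon>0$ so that the balls $U[u,\varepsilon]$, $u\in\Sigma$, are disjoint and avoid the origin and the four midpoints. Set

$$N(x)=H(\|x\|)\sum_{u\in\Sigma}\max\Big\{0,1-\frac{\|x-u\|}\varepsilon\Big\}\,b_u,$$

$$\ell=\frac{\sigma-t}{t+H_0},\qquad L=\ell J,\qquad G(x)=L(x+N(x)).$$

Then (c₄) holds everywhere, $G'(0)=L$, and $G$ commutes with $J$. The points

$$v_0,q_0=y_0\pm G(y_0)=(\xi\pm\ell n_0,\pm\ell\xi)$$

have norm $\sigma$ and do not belong to $\Sigma$. Define

$$G[v_0,q_0]=L(I-\iota P\pi),\quad G[s_0,y_0]=L(I+\iota Q\pi),\quad G[z_0,s_0]=L(I+\iota R\pi).$$

For these three pairs put $G[Ju,Jv]=JG[u,v]J$. For all remaining pairs put $G[u,v]=L$.

*Verification.* The assertions about (c₃) follow from $\|P\|=\alpha$, $\|Q\|=\gamma$ and $\|R\|=\delta$.

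For (c₂), note that $(y+G(y),y-G(y))=(u,v)$ forces $y=(u+v)/2$ and $G(y)=(u-v)/2$. For $(u,v)=(s_0,y_0)$, this would give $\ell\xi=e_s$. For $(u,v)=(z_0,s_0)$, it would give $e_z=e_s$. Both are impossible. Hence the left side of (c₂) vanishes except at $y_0$ and $Jy_0$, where it is at most $\alpha$. This proves (i).

We have $(\iota P\pi)\iota=\iota P$, and likewise for $Q$ and $R$. By Lemma 1, the substeps starting at $y_0=\iota e$ therefore produce $s_0$, $z_0$ and

$$y_1=\iota e_+=\mathscr Q(t)Jy_0.$$

This proves (ii). If $\mathscr Q(t)=1$, symmetry under $J$ gives $y_2=Jy_1=y_0$. □

For Lipschitz majorants, imposing (3) changes the answer only slightly, even in dimension two.

**Theorem 3.** *Take the majorants (14), with $K>0$ and $a>1$. On $\mathbb R^2$ with the $\ell^1$ norm, there exist a $C^1$ map and a divided difference that satisfy (3) and (c₂)–(c₄) everywhere, and for which (2) has a fixed point at a distance $\bar r$ from $y_*$, where*

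$$\frac{0.4}{(a+\frac12)K}<r\le\bar r<\frac{0.48}{(a+\frac12)K}.\tag{15}$$

*As $a\to\infty$, both $aKr$ and $aK\bar r$ tend to the root $\alpha_*\approx0.4314$ of $\Psi(\alpha)=1$ in $(0,1)$.*

**Proof.** Write $\tau=Kt$, so that $\alpha=a\tau\ge\tau$.

*Lower bound.* Let $\alpha+\tau/2=0.4$. Then $\tau\le\frac4{15}$, $m=(0.6+\tau/2)^{-1}\le\frac53$ and $t_1/t=0.4m\le\frac23$. Hence $2\gamma\le\frac53\tau=\frac43-\frac{10}3\alpha$, and

$$m^2(\alpha+\alpha^2+2\gamma)\le m\big(\tfrac43-\alpha\big)=1+\tfrac m3\le\tfrac{14}9.$$

Since $\eta(t_1)\le\tau/3$, we obtain

$$\frac{t_2}t\le0.4\,\frac{\frac{14}9+\frac{23}{27}\tau}{0.6+\tau/2}\le\frac{28}{27},\qquad\delta\le\frac{23}{27}\tau,\qquad\eta(t_2)<0.14.$$

The quantity $|\Theta|$ is nondecreasing in $\delta$, so we may bound it at $\delta=\frac{23}{27}\tau$. There

$$w=\frac{0.4+\frac{19}{54}\tau}{0.6+\tau/2}\in\big[\tfrac23,\,0.674\big],$$

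so $1-w+\frac54w^2<0.9$. Thus

$$1+|\Theta|\le\frac{0.9}{0.6+\tau/2}+\frac{46}{27}\tau<1.69.$$

The last inequality holds at $\tau=0$ and $\tau=\frac4{15}$, and between them by convexity. Now (13) gives $\mathscr Q(t)\le\frac{28}{27}(1.69\cdot1.14-1)<1$, so $t<r$.

*A scalar fixed point.* Let $f(x)=x+Kx|x|/2$, with its usual difference quotient and $f[x,x]=f'(x)$. Perform one step of (2) for $f$ from $t>0$, with $A_0$ replaced by $1-\alpha$. Put $\psi(c)=m(\alpha+c\tau)$. The three substeps give $-\lambda_1t$, $-\lambda_2t$ and $\lambda_3t$, where

$$\lambda_1=\psi(\tfrac12),\qquad \lambda_2=\lambda_1\big(2V+(2V-1)\psi(\lambda_1/2)\big),\qquad V=\psi\Big(\frac{1+\lambda_1^2}{2(1+\lambda_1)}\Big),$$

and, when $\lambda_2\ge0$,

$$\lambda_3=\lambda_2\Big[\big(1-W+\tfrac54W^2\big)\big(1+\psi(\lambda_2/2)\big)-1\Big],\qquad W=\psi\Big(\frac{\lambda_1+\lambda_2}2\Big).$$

Let $\alpha+\tau/2=0.48$, so that $\tau\le0.32$. For $0\le c\le0.96$, the expression

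$$\psi(c)=\frac{0.48+(c-\frac12)\tau}{0.52+\tau/2}$$

decreases in $\tau$, so it is at least $0.47(1+c)$. Since $\psi$ increases in $c$, we obtain successively

$$\lambda_1\ge0.705,\quad V\ge0.676,\quad\psi(\lambda_1/2)\ge0.635,$$

$$\lambda_2\ge1.11,\quad W\ge0.896,\quad\psi(\lambda_2/2)\ge0.73.$$

Therefore $\lambda_3\ge1.11(1.107\cdot1.73-1)>1$.

By scaling, $\lambda_3$ is the result of one step from $1$ for the $C^1$ function $x+\tau x|x|/2$. So it is continuous in $(\alpha,\tau)$, and by (11) it equals $\Psi(\alpha)$ when $\tau=0$. In particular, $\lambda_3\to0$ as $t\to0$. Hence $\lambda_3=1$ at some positive $t=\bar r$ satisfying the last inequality in (15).

*Realization in the plane.* Put $\ell=(a-1)\bar r/f(\bar r)\in(0,a)$, and define

$$L(x_1,x_2)=\ell(x_2,x_1),\qquad G(x)=L(f(x_1),x_2),\qquad G[u,v]=L\operatorname{diag}(f[u_1,v_1],1).$$

For $y_0=(\bar r,0)$, the points $y_0\pm G(y_0)=(\bar r,\pm\ell f(\bar r))$ have norm $a\bar r$. At this one pair, redefine the divided difference as $L\operatorname{diag}(1-aK\bar r,1)$. Identity (3) persists because the two first coordinates agree.

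Inequalities (c₃) and (c₄) hold everywhere, and (c₂) holds at $y_0$. At any other point $x$, the left side of (c₂) is at most

$$\tfrac12K\big(|x_1+\ell x_2|+|x_1-\ell x_2|\big)\le aK\|x\|.$$

The step from $y_0$ is the scalar step above, so $y_1=y_0$. Theorem 1 then implies $r\le\bar r$.

*The limit.* Like $\lambda_3$, the quantity $\mathscr Q$ is continuous in $(\alpha,\tau)$ and equals $\Psi(\alpha)$ when $\tau=0$. By (15), every limit point of $aKr$ or $aK\bar r$ as $a\to\infty$ solves $\Psi(\alpha)=1$. Since $\Psi$ is strictly increasing, both converge to $\alpha_*$. □

**Remark 2.** The majorants of [1] differ from ours, so we compare the radii in the setting where [1] evaluates them. In [1, Remark 1 and Example 1], they are built from a center modulus $h_0$ and a full modulus $h$ of $G'$. Suppose that $h_0(t)=Kt\le h(t)$ and $a=b>1$. In the notation of that paper,

$$c\ge1,\qquad\mathscr P_1\ge\alpha,\qquad\mathscr P_2\ge\alpha/2,\qquad\mathscr P_3,\mathscr P_4\ge\alpha+\mathscr Q_2\tau/2.$$

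At $\alpha+\tau/2=0.4$, we have $\alpha\ge\frac4{15}$ and $m\ge\frac{15}{11}$. Hence

$$\mathscr Q_2\ge m\alpha\big(1+\tfrac m2\big)>0.6,\qquad \mathscr Q_3\ge0.6\cdot0.346\,m\big(1+\tfrac94m\big)>1.$$

By (15), $r_*<r$ for all such data.

## 4. Convergence Order

In this section $t=\|y-y_*\|\to0$. For a bounded symmetric bilinear map $B:X\times X\to X$, write $B_x=B(x,\cdot)$. Call $B$ *associative* if $B(B(x,x'),x'')=B(x,B(x',x''))$ identically. We shall use the expansions

$$\begin{aligned}
L^{-1}G(y_*+x)&=x+B(x,x)+O(\|x\|^3),\\
L^{-1}G[y_*+x,y_*+x']&=I+B_{x+x'}+O(\|x\|^2+\|x'\|^2).
\end{aligned}\tag{16}$$

They hold for both choices in (4) if $G''$ is Lipschitz near $y_*$, with $L=G'(y_*)$ and $B=\frac12L^{-1}G''(y_*)$.

**Theorem 4.**

*(i) Assume (C) and $\mathscr P_0(t)+\eta(t)+\omega(t,t)=O(t^p)$, where $0<p\le1$. Then $\|e_+\|=O(t^{1+3p+p^2})$.*

*(ii) Assume (C) and (16). Then $\|e_+\|=O(t^6)$. If $B$ is associative, as it is for scalar equations, then $\|e_+\|=O(t^7)$.*

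*(iii) Let $L$ be invertible and let $B$ be nonassociative. Then there is a polynomial map $G$ of degree at most three, with $G(0)=0$, $G'(0)=L$ and $G''(0)=2LB$, for which the estimate $\|e_+\|=O(t^7)$ fails with the integral divided difference.*

**Proof.** (i) From (6), we have $t_1=O(t^{1+p})$, $t_2=O(t^{1+2p})$ and $\delta+\eta(t_2)=O(t^{p+p^2})$. From (10), $|\Theta|=O(\alpha^2+\delta)=O(t^{p+p^2})$. The upper bound in (13) gives the claim.

(ii) Suppose first only that the center inequalities hold near $y_*$ with Lipschitz majorants. Then $P,Q=O(t)$, $e_s,R=O(t^2)$ and $e_z=O(t^3)$. So (11) becomes

$$\begin{aligned}
e_z&=(P+2Q+3P^2+2PQ+2QP)e_s-n_1+O(t^5),\\
e_+&=\big(R-\tfrac14P^2\big)e_z+O(t^3\|e_z\|).
\end{aligned}\tag{17}$$

This applies under (16). Since the points $y\pm G(y)$ have midpoint $y$, (16) also gives

$$P=-2B_e+O(t^2),\qquad Q=B_e+O(t^2),\qquad e_s=B(e,e)+O(t^3).$$

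Hence $e_z=O(t^4)$ and $R=B_{B(e,e)}+O(t^3)$. With $D_x=B_{B(x,x)}-B_x^2$, we obtain

$$e_+=D_ee_z+O(t^7).\tag{18}$$

This is $O(t^6)$. If $B$ is associative, then $D_e=0$.

(iii) We first recall why $D$ cannot vanish identically. If it did, polarization would show that each of

$$B(B(x,x'),x''),\qquad B(B(x',x''),x),\qquad B(B(x'',x),x')$$

is the mean of the other two. They would then coincide, and $B$ would be associative.

So there are $d,b\in X$ with $D_db\ne0$. After a small perturbation of $d$, we may also assume $B(d,d)\ne0$. Choose a bounded functional $\varphi$ that vanishes at neither $d$ nor $B(d,d)$, and put

$$G(x)=L\big(x+B(x,x)+\lambda\varphi(x)^3b\big),\qquad\Pi x=\varphi(x)b.$$

For the integral divided difference,

$$\begin{aligned}
P&=-2B_e-\lambda\big(3\varphi(e)^2+\varphi(Le)^2\big)\Pi+O(t^3),\\
Q&=B_{e+e_s}+\lambda\varphi(e)^2\Pi+O(t^3).
\end{aligned}$$

Writing $u=B(e,e)$, we find from (17) that

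$$e_z=B(u,u)+4B_e^2u-\lambda\big(\varphi(e)^2+\varphi(Le)^2\big)\varphi(u)b+O(t^5).\tag{19}$$

Take $e=\varepsilon d$. By (18) and (19), the coefficient of $\varepsilon^6$ in $e_+$ is affine in $\lambda$, and its slope is a nonzero multiple of $D_db$. It is therefore nonzero for $\lambda=0$ or for $\lambda=1$. □

The exponents $1+3p+p^2$ and $6$ are attained along entire orbits. We say that an orbit has *exact order* $\nu$ if it converges to $y_*$ and $\|y_{k+1}-y_*\|/\|y_k-y_*\|^\nu$ stays between two positive constants.

**Proposition 2.**

*(a) Let $0<p<1$ and $G(x)=x+x|x|^p$ on $\mathbb R$, with the usual difference quotient. Every orbit starting at a sufficiently small $y_0\ne0$ has exact order $1+3p+p^2$.*

*(b) On $\mathbb R^2$, let*

$$G(x_1,x_2)=(x_1+x_1^2-x_2^2,\;x_2-2x_1x_2).$$

*Fix $d$ outside a certain finite union of lines through the origin. For all sufficiently small $\varepsilon>0$, the orbit of $y_0=\varepsilon d$ has exact order six with either choice in (4), and exact order five with (5).*

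**Proof.** (a) By oddness, it suffices to take $y=t>0$. The points $y\pm G(y)$ are $2t+t^{1+p}$ and $-t^{1+p}$. From (9) and (11),

$$P\sim-2^pt^p,\quad e_s\sim(2^p-1)t^{1+p},\quad Q\sim t^p,\quad e_z\sim(2-2^p)t^pe_s,\quad R\sim e_s^p.$$

Since $p<1$, we have $P^2=o(R)$. Also $n_2=o(Re_z)$. Therefore

$$e_+\sim Re_z\sim(2-2^p)(2^p-1)^{1+p}\,t^{1+3p+p^2}.$$

(b) Write $y=(x_1,x_2)$ and $g(y)=3x_1^2x_2-x_2^3$.

Since $G$ is quadratic, the two choices in (4) coincide with each other and with the symmetrization of (5). Identify $\mathbb R^2$ with $\mathbb C$, so that $B(x,x')=\overline{xx'}$ and $g(y)=\operatorname{Im}y^3$. Formula (19) with $\lambda=0$ gives

$$e_z=y^4+4|y|^2\bar y^2+O(t^5).$$

By (18),

$$e_+=y^2\overline{e_z}-|y|^2e_z+O(t^7)=6|y|^2g(y)\,(-x_2,x_1)+O(t^7).\tag{20}$$

For (5), extended by continuity, we have

$$G[u,v]=I+\begin{pmatrix}u_1+v_1&-u_2-v_2\\-2v_2&-2u_1\end{pmatrix}.$$

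Since $y+G(y)=2y+O(t^2)$ and $y-G(y)=O(t^2)$,

$$P=\begin{pmatrix}-2x_1&2x_2\\0&4x_1\end{pmatrix}+O(t^2),\qquad Q=\begin{pmatrix}x_1&-x_2\\-2x_2&0\end{pmatrix}+O(t^2).$$

Thus $e_s=(x_1^2-x_2^2,-2x_1x_2)+O(t^3)$ and $e_z=(0,-4g(y))+O(t^4)$. The second column of $R-\frac14P^2$ is $(x_1x_2,-4x_1^2)+O(t^3)$. By (17),

$$e_+=4x_1g(y)\,(-x_2,4x_1)+O(t^6).\tag{21}$$

Both (20) and (21) have the form

$$y_+=\chi(y)Ty+O(\|y\|^{\nu+1}),\qquad Ty=(-x_2,cx_1),$$

where $(\nu,c)=(6,1)$ or $(5,4)$, and $\chi$ is a nonzero homogeneous polynomial of degree $\nu-1$. In the Euclidean norm $(cx_1^2+x_2^2)^{1/2}$, the map $T$ is a multiple of a rotation by a right angle.

Let $\chi(d)\chi(Td)\ne0$, which excludes finitely many lines. Choose $\zeta>0$ so that $|\chi(y)|/\|y\|^{\nu-1}$ is bounded away from zero on all lines within angle $\zeta$ of $\mathbb Rd$ or $\mathbb RTd$. For small nonzero $y$ on these lines, $\|y_+\|$ is comparable to $\|y\|^\nu$ and is at most $\|y\|/2$. Moreover, the angle between $\mathbb Ry_+$ and $\mathbb RTy$ is at most $C\|y\|$ for a constant $C$.

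Take $y_0=\varepsilon d$ small, with $2C\|y_0\|\le\zeta$. By induction, the angle between $\mathbb Ry_k$ and $\mathbb RT^kd$ is at most $C\sum_{j<k}\|y_j\|\le\zeta$. The estimates therefore hold at every step. □

The order five in (b) shows that Theorem 4(i) is also sharp for $p=1$.

## 5. Numerical Examples

The decimal values below are rounded evaluations of the explicit formulas above.

**Example 1** ([1, Example 1]). On the closed unit ball of $\mathbb R^3$ with the maximum norm, let

$$G(x)=\Big(\mathrm e^{x_1}-1,\ \tfrac{\mathrm e-1}2x_2^2+x_2,\ x_3\Big),$$

with either choice in (4). Here $y_*=0$, $L=I$ and $K=\mathrm e-1$.

First take the constant $a=\frac12(3+\mathrm e^{1/(\mathrm e-1)})\approx2.3948$ used in [1]. The bound $\|y\pm G(y)\|\le a\|y\|$ holds for $\|y\|\le0.4$. Inequality (15) already gives $r>0.080$. Formula (7) gives $\mathscr Q(0.085)\approx0.93$ and $\mathscr Q(0.086)\approx1.05$, and $\rho<0.11$, so (C) holds. For the same $a$ and $K$, the ratio $\lambda_3$ in Theorem 3 is about $0.91$ at $t=0.090$ and about $1.03$ at $t=0.091$.

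**Table 1.** Radii for the constants of Example 1.

| Radius $r_*$ of [1] | Radius $r$ of Theorem 1 | Upper limit $\bar r$ for the class satisfying (3) |
|---|---|---|
| $0.0394$ | $0.0856$ | less than $0.091$ |

A better majorant $\mathscr P_0$ is available. For $t=\|y\|$, we have $\|y+G(y)\|+\|y-G(y)\|\le2t+Kt^2$. Hence (c₂) holds with $\mathscr P_0(t)=1.15Kt$ for $t\le0.17$. With this majorant, (15) gives $0.141<r<0.17$, and (6) gives $\rho<0.31$. So (C) holds again, with a radius more than $3.5$ times that of [1].

**Example 2.** On $\mathbb R^n$ with the maximum norm, let $G(y)=Ly+|y|-b$, where $|y|$ is taken componentwise and $\|L^{-1}\|\le\kappa<1$. The contraction principle gives a unique zero $y_*$. If a coordinate of $y_*$ vanishes, then $G'(y_*)$ does not exist and [1, Theorem 1] does not apply.

The difference (5) is $L+\operatorname{diag}(d_i)$, where $d_i=(|u_i|-|v_i|)/(u_i-v_i)$, and we set $d_i=0$ if $u_i=v_i$. Thus (c₂)–(c₄) hold with $\mathscr P_0=\eta=\omega=\kappa$, and $\mathscr Q$ is constant.

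For $\kappa=0.234$, we find $\mathscr Q\approx0.986$. Hence (2) converges from every starting point whenever $\|L^{-1}\|\le0.234$. For $\kappa=0.235$, we find $\mathscr Q\approx1.008$. By Theorem 2, the exact threshold for general problems satisfying (c₂)–(c₄) with the constant $\kappa$ lies between these two values.

## 6. Conclusions

Expanding the error of method (2) as a noncommutative series gives its exact worst-case one-step error and its optimal radius under center conditions. No differentiability is needed. The worst-case order is $1+3p+p^2$ under center-Hölder conditions, and six for smooth systems with integral divided differences. With these differences, the first two derivatives of a smooth map guarantee order seven exactly when $G'(y_*)^{-1}G''(y_*)$ is associative.

Exact optimality of the radius is proved for the class (C), which does not impose the secant identity. With that identity and Lipschitz majorants, the optimal radius is located within a factor of $1.2$, and asymptotically exactly as $a\to\infty$. Its exact value in that smaller class, or for one fixed choice in (4) or (5), is not determined here.
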